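# Detecting Unexplained Nodal Heterogeneity in Random Networks with Compositional Attribute Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

NetworkNet (Xing and Yu, 2026) models a count-valued directed network whose nodal effects are exactly Hölder compositional functions of the nodal attributes. We ask how large independent node-specific departures must be before they can be distinguished from such a function. For bounded nodal effects, fixed and known class parameters, and polynomially many attributes, we construct an exhaustive-search test that detects departures of an explicit size on every attribute matrix. When the layers are wide enough, the Hölder radius is large enough and a branching condition holds, this size is minimax up to logarithmic factors for the least favorable attribute matrix. In two of its three regimes it is also minimax for independent uniform attributes. The boundary is not determined by the effective smoothness and dimension that govern estimation. It involves a new index, computed from pairs of layers. Under the same conditions, this index gives the minimax rate, up to logarithmic factors, for estimating the error variance in compositional regression.

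## 1 Introduction

Nodes in social and economic networks differ widely in how many links they send and receive. Recorded attributes explain part of this variation. Whether they explain all of it matters for interpretation: if two scholars with the same research profile can have different citation propensities, then a model based on profiles alone omits a source of heterogeneity.

Xing and Yu (2026) propose NetworkNet for Poisson networks with high-dimensional nodal attributes. They assume that expansiveness and popularity are compositions of low-dimensional Hölder functions, and estimate them by deep neural networks. Their stated rate is $n^{-1/(2+d)}\log^2 n$, where $d$ is the ratio of dimension to effective smoothness in the hardest layer. The model has no node-specific residual. This restriction can be tested, because the Poisson law fixes the sampling variance of each degree. However, a flexible function of the attributes can imitate independent residuals. We therefore ask:

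*How much unexplained nodal heterogeneity can a compositional function of the attributes conceal?*

Earlier work falls into two groups. In network analysis, Latouche et al. (2018) and Ouadah et al. (2020) test whether a logistic model in the covariates accounts for an observed graph. Detection boundaries are known for degree corrections in block models (Mukherjee and Sen, 2017) and for a fully specified $\beta$-model (Nandy and Bhattacharya, 2023). For dense graphs the latter boundary is $n^{-3/4}$ per node. These null hypotheses contain no unknown nonparametric function of attributes.

In regression, the closest problem is estimation of the error variance. For a $\gamma$-Hölder mean on an $s$-dimensional grid, the minimax rate is $n^{-1/2}\vee n^{-2/d}$ with $d=s/\gamma$ (Wang et al., 2008; Cai et al., 2009). Close pairs of design points give faster rates under random design (Shen et al., 2020), and the exponent for rough design densities was settled recently (Aronow and Lopatto, 2026; see also Dobriban et al., 2026). These results concern one Hölder ball, so for a composition they pay for all its active attributes. Alternatively, the residuals of a compositional estimator (Schmidt-Hieber, 2020) give $n^{-1/2}\vee n^{-2/(2+d)}$ up to logarithms. First-order bounds of this kind cannot be improved in structure-agnostic models (Balakrishnan et al., 2023). To our knowledge, the optimal rate for compositional classes was unknown.

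This paper makes three contributions. First, for every compositional class with fixed parameters we construct a test whose guarantee depends on an index $d_*\in[d/2,d]$. The index measures the largest pair of parameter blocks that interact nonlinearly. Second, for sufficiently rich layers (Assumption 2), we prove a lower bound that matches up to logarithms on the least favorable attribute matrix. In the regime governed by $d_*$, it holds for uniform attributes. Third, under the same conditions, we show that the variance rate in regression is $n^{-1/2}\vee n^{-2/d}\vee n^{-2/(2+d_*)}$ up to logarithms. This can differ polynomially from both rates above.

The proofs build on two existing ideas. Baraud and Birgé (2014) approximate compositions by linear spaces indexed by discretized inner functions. We linearize every layer where this is needed, and arrange the spaces in chains whose large steps have few possible values. The lower bound adapts the second-moment method for spiked matrices (Banks et al., 2018; Perry et al., 2018), with the spike realized as a smooth composition.

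Section 2 gives the model, the test and the theorems. Section 3 works out two examples, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Notation

The network has adjacency matrix $\boldsymbol A=(A_{ij})\in\mathbb N^{n\times n}$. Node $i$ has attributes $\boldsymbol x_i\in[0,1]^p$, which form the rows of $\boldsymbol X$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $\ell=\lceil\log n\rceil$.

For $\gamma>0$, the norm $\|g\|_{C^\gamma}$ is the sum of the supremum norms of the derivatives of order at most $\lceil\gamma\rceil-1$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder seminorms of the highest ones. Thus $\gamma=1$ means Lipschitz. Positive constants $c,C$ depend only on the fixed parameters and may change between occurrences.

### 2.2 Unexplained Nodal Heterogeneity

Given nodal effects $\boldsymbol\alpha,\boldsymbol\beta\in[-K,K]^n$, the edges are independent and

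$$
A_{ij}\sim\mathrm{Poisson}\big(\rho_n\exp\{(\alpha_i+\beta_j)/Z_n\}\big),\qquad i\ne j. \tag{1}
$$

Xing and Yu take $\rho_n=1$, and smaller values allow sparse networks. We omit their centering constraint, which only fixes a shift that leaves (1) unchanged. A degree measures a nodal effect with noise of order

$$
\sigma_n=Z_n/\sqrt{n\rho_n}.
$$

We call the network *dense* if $\rho_n=Z_n=1$, so that $\sigma_n=n^{-1/2}$.

**Definition 1 (Compositional class).** Let $k_1=p$, $k_{J+1}=1$ and $s_u\le k_u$. The class $\mathcal F=\mathcal F(K)$ consists of the functions $f=e_J\circ\cdots\circ e_1$ on $[0,1]^p$, where $e_u:\mathbb R^{k_u}\to\mathbb R^{k_{u+1}}$. Each component of $e_u$ depends on at most $s_u$ coordinates and has $C^{\gamma_u}$ norm at most $K$.

This is the class used for NetworkNet, with an explicit radius and with components extended from cubes to Euclidean space. The coordinates used by each component are unknown. We test

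$$
\begin{aligned}
H_0&:\ \alpha_i=f(\boldsymbol x_i)\text{ for all }i,\text{ for some }f\in\mathcal F,\\
H_1(\tau)&:\ \alpha_1,\dots,\alpha_n\text{ are independent, and }\sup_{i,z}\mathbb P(|\alpha_i-z|<\tau)\le 1/2.
\end{aligned}
$$

For example, $H_1(\tau)$ contains bounded effects $\alpha_i=f(\boldsymbol x_i)+\tau\xi_i$ with independent random signs $\xi_i$. Under both hypotheses $\boldsymbol\beta$ is arbitrary and may depend on $\boldsymbol\alpha$. Popularity is tested in the same way after transposing $\boldsymbol A$.

Let $\mathcal R(\boldsymbol X,\tau)$ be the infimum over all tests of the sum of the worst-case type I and type II error probabilities.

**Definition 2 (Pair index).** Put

$$
\tilde\gamma_u=\gamma_u\prod_{t>u}(\gamma_t\wedge1),\qquad d_u=\frac{s_u}{\tilde\gamma_u},\qquad d=\max_u d_u,\qquad d_{uv}=\frac{d_u}{\gamma_v\vee1}\quad(u<v),
$$

and

$$
d_*=\max\Big\{\frac d2,\ \max_{u<v}\frac{d_{uv}+(d_{uv}\vee d_v)}2\Big\}. \tag{2}
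$$

For $J=1$, set $d_*=d/2$.

Always $d/2\le d_*\le d$. At output accuracy $\delta$, layer $v$ has about $\delta^{-d_v}$ relevant parameters. About $\delta^{-d_{uv}}$ parameters of an earlier layer $u$ can each move the input of layer $v$ across one of its finest cells. These parameters interact with each other and with those of layer $v$, which explains the two possibilities in the inner maximum. The detection boundary will be

$$
\tau_n=\max\Big\{\sigma_n n^{-1/4},\ \ n^{-1/d},\ \ (\sigma_n^2/n)^{1/(2+d_*)}\Big\}. \tag{3}
$$

### 2.3 Algorithm

The test compares the out-degrees with a finite family of linear spaces. The following approximation result supplies that family.

**Proposition 1.** *Let $0<\delta\le1/2$ and $q=\lceil d_*\log_2(1/\delta)\rceil$. There is a family of chains $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_{q+1}$ of linear spaces of functions on $[0,1]^p$ with the following properties.*

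1. *For $1\le i\le q$, $\dim V_i-\dim V_{i-1}\le C2^{2q-i}$, and $(V_1,\dots,V_i)$ takes at most $p^C\exp(C2^i)$ values.*
2. *$V_{q+1}$ contains the constants, and $\dim V_{q+1}\le\dim V_q+2\le C\delta^{-d}$. There are at most $p^C\exp(Cq2^q)$ chains.*
3. *Every $f\in\mathcal F$ is within $Cq\delta$, in supremum norm, of some $V_{q+1}$.*

Choose $K'$ such that $Z(e^{f/Z}-1)\in\mathcal F(K')$ for all $f\in\mathcal F(K)$ and $Z\ge1$. This is possible because the transformation can be absorbed into the last layer.

**Algorithm 1 (Minimum residual dispersion test).**

1. Set $\omega=Z_n/(n\rho_n)$ and $Y_i=\omega\sum_{j\ne i}A_{ij}$.
2. Apply Proposition 1 to $\mathcal F(K')$ with $\delta=\ell^{2/d}\tau_n$. Let $\mathcal V$ be the family of final spaces $V_{q+1}$, evaluated at $\boldsymbol x_1,\dots,\boldsymbol x_n$.
3. For $V\in\mathcal V$, let $\Pi_V^\perp$ be the projection onto its orthogonal complement in $\mathbb R^n$, and compute
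$$
T(V)=\frac1n\Big\{\|\Pi_V^\perp\boldsymbol Y\|^2-\omega\sum_i(\Pi_V^\perp)_{ii}Y_i\Big\}.
$$
4. Reject $H_0$ if $\min_{V\in\mathcal V}T(V)>\ell^{5+4/d}\tau_n^2$.

The subtracted term removes the Poisson variance without bias.

### 2.4 Theoretical Results

**Assumption 1 (Scaling).** The parameters $J$, $K\ge1$, $\gamma_u$, $s_u$ and $k_2,\dots,k_J$ are fixed and known, and $p\le n^{C_0}$ for a fixed $C_0$. The constants $Z_n\ge1$ and $0<\rho_n\le1$ are known, and $\sigma_n\le1$.

**Theorem 1.** *Under Assumption 1, for all sufficiently large $n$ and every $\boldsymbol X\in[0,1]^{n\times p}$, both error probabilities of Algorithm 1 are at most $C/n$ whenever $\tau\ge\ell^{3+2/d}\tau_n$.*

No regularity of the design and no identifiability of the layers is needed. The converse requires room for two branches of a composition to meet.

**Assumption 2 (Rich layers).** The radius $K$ exceeds a constant depending on $J$ and the $\gamma_u,s_u$, and $k_u\ge3\max_t s_t$ for $u\le J$. Moreover, either $d_*=d/2$, or the value $d_*$ in (2) is attained by a pair $u<v$ satisfying one of the following:

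- **(A)** $d_{uv}\ge d_v$, and $s_t\ge2$ for some $u<t\le v$;
- **(B)** $d_{uv}<d_v$, and $s_u,s_{v-1},s_v\ge2$.

The branching condition in the second sentence is automatic when all $s_u\ge2$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $a$ such that the following hold as $n\to\infty$.*

*(a) $\sup_{\boldsymbol X}\mathcal R(\boldsymbol X,\ell^{-a}\tau_n)\to1$.*

*(b) Suppose that the maximum in (3) is attained by its first or third term for all large $n$. If the entries of $\boldsymbol X$ are independent and uniform on $[0,1]$, then $\mathcal R(\boldsymbol X,\ell^{-a}\tau_n)\to1$ in probability.*

*Both statements remain true if $\boldsymbol\beta=0$ is known and the alternative is restricted to independent, identically distributed, centered effects.*

The same arguments apply outside networks. Consider $Y_i=f(\boldsymbol x_i)+\varepsilon_i$ with $f\in\mathcal F$. Let the errors be independent, identically distributed and centered, with sub-Gaussian norm at most $K$ and unknown variance $\varsigma^2$. Put

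$$
r_n=\max\{n^{-1/2},\ n^{-2/d},\ n^{-2/(2+d_*)}\},
$$

which is $\tau_n^2$ at $\sigma_n=1$.

**Theorem 3.** *Under the conditions on $\mathcal F$ and $p$ in Assumption 1, build $\mathcal V$ with $\sigma_n=1$ and let*

$$
\hat\varsigma^2=\min_{V\in\mathcal V}\|\Pi_V^\perp\boldsymbol Y\|^2/\operatorname{tr}\Pi_V^\perp .
$$

*For large $n$ and every $\boldsymbol X$, $|\hat\varsigma^2-\varsigma^2|\le C\ell^{4+4/d}r_n$ with probability at least $1-C/n$.*

*If Assumption 2 also holds, there are designs on which every estimator errs by at least $\ell^{-2a}r_n/2$ with worst-case probability at least $1/2-o(1)$. Independent uniform designs have this property when the first or third term of $r_n$ is largest.*

**Corollary 1.** *Under both assumptions, $\varsigma^2$ can be estimated at rate $n^{-1/2}$, up to logarithms and uniformly over designs, if and only if $d_*\le2$.*

Indeed, $d_*\le2$ implies $d\le4$ and hence $r_n=n^{-1/2}$, while $d_*>2$ makes the third term polynomially larger.

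**Remark 1.** We have $d_*=d$ exactly when a layer with $d_u=d$ is followed, at some later position, by a layer with $\gamma_v\le1$. For such classes satisfying Assumption 2, the residual-based rate $n^{-1/2}\vee n^{-2/(2+d)}$ is optimal up to logarithms. It is polynomially suboptimal when $d>2$ and $d_*<d$.

**Remark 2.** Some branching condition is necessary. Two univariate Lipschitz layers give $d_*=1$ in (2). Their composition is a single Lipschitz function, to which Theorem 1 applies with $d_*=1/2$.

## 3 Examples

In both examples the widths and radius are as in Assumption 2, and rates are stated up to logarithms.

**An additive model with an unknown link.** Take $(s_1,s_2,s_3)=(1,2,1)$ and $(\gamma_1,\gamma_2,\gamma_3)=(1,4,b)$ with $b\ge1$. The class contains functions $G(g_1(x_1)+g_2(x_2))$ with Lipschitz $g_1,g_2$ and $b$-Hölder $G$, of the type studied by Horowitz and Mammen (2007). Here $d=1$ for every $b$, whereas $d_*=\max\{1/2,1/b\}$. The pair $(1,3)$ satisfies (A). In a dense network with uniform attributes, the boundary is

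$$
\tau_n=\begin{cases}n^{-2b/(2b+1)},&1\le b\le3/2,\\ n^{-3/4},&b\ge3/2.\end{cases}
$$

Smoothness of the link beyond Lipschitz leaves the estimation index $d$ unchanged, but moves the detection boundary from $n^{-2/3}$ to $n^{-3/4}$.

**Identical layers.** Take $J\ge2$, $s_u=s\ge2$ and $\gamma_u=\gamma\ge1$. Then

$$
d=\frac s\gamma,\qquad d_*=\frac{s(\gamma+1)}{2\gamma^2}.
$$

For $s=\gamma=2$, a dense network with uniform attributes has boundary $n^{-8/11}$, compared with $n^{-3/4}$ for one layer. In regression, root-$n$ variance estimation on all designs is possible exactly when

$$
s\le\frac{4\gamma^2}{\gamma+1}.
$$

The corresponding condition is $s\le4\gamma$ for one layer and $s\le2\gamma$ for the residual-based bound.

## 4 Conclusion and Discussion

For rich compositional classes, the heterogeneity that attributes can conceal depends on pairs of layers. Classes with the same effective smoothness and dimension can have polynomially different detection boundaries.

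The results have three limitations. Algorithm 1 searches exponentially many spaces and uses the class parameters, so it is a statistical benchmark and we report no numerical study. The logarithmic factors are not optimized. Finally, when $n^{-1/d}$ is the largest term in (3), we prove sharpness only on a grid design. The single-layer results cited in Section 1 suggest that uniform attributes can be easier in that regime.

## Supplementary Materials

Throughout, $n$ is large, $\sigma=\sigma_n$ and $Z=Z_n$. Note that $n^{-3/4}\le\tau_n\le n^{-c}$.

### S1 Proof of Proposition 1

Multiply each component by a smooth cutoff equal to one on $[-K,K]^{s_u}$. This leaves $f$ unchanged, so we may assume that the components are supported in a fixed cube and have Hölder norms at most $C$. The *wiring*, meaning the choice of coordinates for all components, takes at most $Cp^C$ values. We use four standard facts.

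**(F1) Linear approximation.** A component $g$ with parameters $(\gamma,s)$ has approximations $g^{(j)}$ in fixed linear spaces $\mathcal S_j$ such that

$$
\dim\mathcal S_j\le C2^j,\qquad \|g^{(j)}\|_{C^\gamma}\le C,\qquad \|g-g^{(j)}\|_\infty\le C2^{-j\gamma/s}.
$$

To obtain them, glue Taylor polynomials with a smooth partition of unity of mesh $h=2^{-j/s}$. Taylor's theorem bounds the $C^\gamma$ norm of $h^{-\gamma}(g-g^{(j)})(h\,\cdot)$, which gives both estimates.

**(F2) Nets.** The set of components has a $2^{-i\gamma/s}$-net in supremum norm, contained in that set, of size at most $\exp(C2^i)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F3) Interpolation.** If $\gamma>1$ and $\|g\|_{C^\gamma}\le C$, then $\|Dg\|_\infty\le C\|g\|_\infty^{1-1/\gamma}$. This is the Landau–Kolmogorov inequality.

**(F4) Stability.** For two systems of layers with bounded Hölder norms, induction on $t$ gives

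$$
\|g_t\circ\dots\circ g_1-\bar g_t\circ\dots\circ\bar g_1\|_\infty\le C\sum_{u\le t}\|g_u-\bar g_u\|_\infty^{\prod_{u<t'\le t}(\gamma_{t'}\wedge1)} .
$$

**Step 1: telescoping.** Let $f^{(j)}=e_J^{(j)}\circ\dots\circ e_1^{(j)}$. Since $2^{2q}\ge\delta^{-d}$, (F1) and (F4) give

$$
f=f^{(q)}+\sum_{j=q}^{2q-1}\sum_{v=1}^J I_{jv}+O(\delta). \tag{4}
$$

Here $I_{jv}$ is the change caused by replacing $e_v^{(j)}$ with $e_v^{(j+1)}$, when earlier layers are at level $j+1$ and later layers are at level $j$.

Fix $j,v$, and put $i=2q-j$ and $\Delta=e_v^{(j+1)}-e_v^{(j)}$. Define $m$ by $2^j=\delta^{-m}$, and let $m'=2d_*-m$. Then $m\ge d_*$, $i\le j$ and $2^i\ge\delta^{-m'}$.

If $m\ge d_v$, (F4) gives $\|I_{jv}\|_\infty\le C\delta$, and we discard the term. Otherwise $d_*\le m<d_v$. Because $d_*\ge d_{vt}$, this forces $\gamma_t>1$ for all $t>v$. In particular, $d_t=s_t/\gamma_t$ for $t\ge v$.

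**Step 2: linearization around a coarse system.** For $\lambda\in[0,1]$, let $g_v=e_v^{(j)}+\lambda\Delta$, and let the other $g_u$ be as in the definition of $I_{jv}$. Put

$$
h_t=g_t\circ\dots\circ g_1,\qquad G=Dg_J(h_{J-1})\cdots Dg_{v+1}(h_v),
$$

where $h_0$ is the identity and $G=1$ if $v=J$. Then $I_{jv}=\int_0^1G\,\Delta(h_{v-1})\,d\lambda$.

Let $\bar g_u$ be the level-$i$ net approximation of $e_u$ from (F2), and define $\bar h_t,\bar G$ accordingly. We claim that

$$
\|I_{jv}-\bar G\,\Delta(\bar h_{v-1})\|_\infty\le C\delta. \tag{5}
$$

We have $\|g_u-\bar g_u\|_\infty\le C\delta^{m'\gamma_u/s_u}$ and $\|\Delta\|_\infty\le C\delta^{m/d_v}$. Apply (F4), together with (F3) if $\gamma_v>1$ or the Hölder bound on $\Delta$ if $\gamma_v\le1$. This gives

$$
\|\Delta(h_{v-1})-\Delta(\bar h_{v-1})\|_\infty\le C\,\delta^{(1-1/(\gamma_v\vee1))m/d_v}\sum_{u<v}\delta^{m'/d_u}.
$$

For $t>v$, the Jacobian $Dg_t$ is bounded and $\eta_t$-Hölder, where $\eta_t=(\gamma_t-1)\wedge1$. Hence (F3) and (F4) give

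$$
\|G-\bar G\|_\infty\le C\sum_{t>v}\Big(\delta^{(1-1/\gamma_t)m'/d_t}+\sum_{u<t}\delta^{\eta_tm'/d_u}\Big).
$$

The left side of (5) is therefore bounded by a constant times a sum of powers of $\delta$, with exponents

$$
\begin{aligned}
E_1&=\Big(1-\frac1{\gamma_v\vee1}\Big)\frac m{d_v}+\frac{m'}{d_u}&&(u<v),\\
E_2&=\frac m{d_v}+\Big(1-\frac1{\gamma_t}\Big)\frac{m'}{d_t}&&(t>v),\\
E_3&=\frac m{d_v}+\eta_t\frac{m'}{d_u}&&(t>v,\ u<t).
\end{aligned}
$$

Each is affine in $m$. It suffices to show that each is at least one at both ends of an interval containing $[d_*,d_v]$.

- For $E_1$, at $m=0$ we have $m'=2d_*\ge d_u$. At $m=d_v$ we have $m'\ge d_{uv}$ by (2).
- For $E_2$, at $m=d_{vt}=d_v/\gamma_t\le d_*$ we have $m'\ge d_t$ by (2). At $m=d_v$ we have $m'\ge0$.
- For $E_3$, at $m=m'=d_*$ both $d_*/d_v$ and $d_*/d_u$ are at least $\max\{1/2,1/\gamma_t\}=1/(1+\eta_t)$. At $m=d_v$ we have $m'\ge0$.

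This proves (5).

**Step 3: the chains.** Fix the wiring and the level-$i$ net system. As the components of $\Delta$ range over $\mathcal S_j+\mathcal S_{j+1}$, the functions $\bar G\,\Delta(\bar h_{v-1})$ span a space of dimension at most $C2^j$. Obtain $V_i$ by adding these spaces to $V_{i-1}$, for the layers $v$ retained at $j=2q-i$.

The segment $(V_1,\dots,V_i)$ depends only on the wiring and the net systems of levels $1,\dots,i$. This proves property 1. Nothing is added when $2^j\ge\delta^{-d}$, so $\dim V_q\le C\delta^{-d}$.

The components of $f^{(q)}$ lie in bounded subsets of spaces of dimension at most $C2^q$. Volumetric $\delta^C$-nets of these subsets and (F4) give a $C\delta$-net for the functions $f^{(q)}$, of size at most $p^C\exp(Cq2^q)$. Obtain $V_{q+1}$ by adding the constants and one member of this net to $V_q$. Property 2 follows, and property 3 follows from (4) and (5). ∎

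### S2 Proof of Theorem 1

Condition on $(\boldsymbol\alpha,\boldsymbol\beta)$ and write $\boldsymbol Y=\boldsymbol\mu+\boldsymbol\varepsilon$ with $\boldsymbol\mu=\mathbb E\boldsymbol Y$. The $\varepsilon_i$ are independent, with variances $\omega\mu_i\le C\sigma^2$. Put

$$
\tilde\alpha_i=Z(e^{\alpha_i/Z}-1),\qquad B=n^{-1}\sum_je^{\beta_j/Z}\in[e^{-K},e^K].
$$

Then, uniformly in $i$,

$$
\mu_i=ZBe^{\alpha_i/Z}-\frac Zne^{(\alpha_i+\beta_i)/Z}=Z\Big(B-\frac1n\Big)+B\tilde\alpha_i+O(1/n). \tag{6}
$$

Our choice of $\delta$ gives

$$
q\le C\ell,\qquad \sigma^2(2^q+\sqrt n)\le Cn\tau_n^2,\qquad \dim V\le Cn/\ell^2,\qquad \log|\mathcal V|\le Cn/\ell. \tag{7}
$$

**Step 1: one projection.** For an orthogonal projection $\Pi$, let $S(\Pi)=\boldsymbol\varepsilon^\top\Pi\boldsymbol\varepsilon-\omega\sum_i\Pi_{ii}Y_i$. Then

$$
nT(V)=\|\Pi_V^\perp\boldsymbol\mu\|^2+2\langle\Pi_V^\perp\boldsymbol\mu,\boldsymbol\varepsilon\rangle+S(\Pi_V^\perp). \tag{8}
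$$

Since $\omega=\sigma^2/Z\le\sigma$, the Poisson tail bound gives $\mathbb P(|\varepsilon_i|>\sigma x)\le2e^{-cx}$ for $x\ge1$. Thus $\Omega=\{\max_i|\varepsilon_i|\le C\sigma\ell\}$ has probability at least $1-1/n$.

Let $\zeta_i$ be $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le C\sigma\ell\}$ minus its mean. For large $C$, that mean is at most $\sigma n^{-3}$ in absolute value, and $|\operatorname{Var}\zeta_i-\omega\mu_i|\le\sigma^2n^{-3}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies the following. If $\boldsymbol\zeta$ has independent centered coordinates with sub-Gaussian norms at most $b$, and $\Pi$ has rank at most $M$, then

$$
|\boldsymbol\zeta^\top\Pi\boldsymbol\zeta-\mathbb E\boldsymbol\zeta^\top\Pi\boldsymbol\zeta|\le Cb^2(\sqrt{Mx}+x)
$$

with probability at least $1-2e^{-x}$. Apply this with $b=C\sigma\ell$. Apply Hoeffding's inequality to the linear terms, using $\sum_i\Pi_{ii}^2\le M$. For $x\ge1$ and fixed $\boldsymbol z$, we obtain

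$$
|S(\Pi)|\le C\sigma^2\ell^2(\sqrt{Mx}+x),\qquad |\langle\boldsymbol z,\boldsymbol\varepsilon\rangle|\le C\sigma\ell\|\boldsymbol z\|\sqrt x \tag{9}
$$

on $\Omega$, outside an event of probability at most $6e^{-x}$.

**Step 2: all chains.** Evaluate each chain on the design, which cannot increase the dimension increments. Let $\Pi_i$ project onto the orthogonal complement of $V_{i-1}$ in $V_i$. Since $S$ is linear,

$$
S(\Pi_V^\perp)=S(I)-\sum_{i=1}^{q+1}S(\Pi_i).
$$

For $i\le q$, the rank of $\Pi_i$ is at most $M=\min\{C2^{2q-i},n\}$. By property 1, taking $x=C(2^i+\ell)$ covers all its values with failure probability at most $n^{-2}$. For this choice,

$$
\sqrt{Mx}+x\le C(2^q+\sqrt{n\ell}).
$$

For $\Pi_{q+1}$ take $M=2$ and $x=C\ell2^q$. For $I$ take $M=n$ and $x=C\ell$. For the vectors $\boldsymbol z=\Pi_V^\perp\boldsymbol\mu$ take $x=C\ell2^q$. Combining (7)–(9), with probability at least $1-C/n$, every $V\in\mathcal V$ satisfies

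$$
\Big|T(V)-\frac1n\|\Pi_V^\perp\boldsymbol\mu\|^2\Big|\le\frac1{2n}\|\Pi_V^\perp\boldsymbol\mu\|^2+C\ell^4\tau_n^2. \tag{10}
$$

**Step 3: the null.** By (6) and property 3, some $V$ has $\|\Pi_V^\perp\boldsymbol\mu\|\le C\sqrt n\,\ell\delta$. Then (10) gives $\min_VT(V)\le C\ell^{4+4/d}\tau_n^2$, and the test accepts.

**Step 4: the alternative.** It suffices to take $\tau=\ell^{3+2/d}\tau_n$. The map $\alpha_i\mapsto\tilde\alpha_i$ has derivative at least $e^{-K}$. With $c_1=e^{-K}/2$, it follows that $\mathbb P(|\tilde\alpha_i-z|\ge c_1\tau)\ge1/2$ for every $z$. Hoeffding's inequality then gives, for each fixed $\boldsymbol z\in\mathbb R^n$,

$$
\mathbb P\big(\|\tilde{\boldsymbol\alpha}-\boldsymbol z\|<c_1\tau\sqrt n/2\big)\le e^{-n/8}.
$$

The projection of $\tilde{\boldsymbol\alpha}$ onto $V$ lies in the ball of radius $C\sqrt n$. Take a $c_1\tau\sqrt n/4$-net of this ball in each $V$. By (7), these nets have at most $\exp(Cn/\ell)$ points in total. Hence, with probability at least $1-e^{-n/16}$, $\|\Pi_V^\perp\tilde{\boldsymbol\alpha}\|\ge c_1\tau\sqrt n/4$ for all $V$. Now (6) and (10) give $\min_VT(V)\ge c\tau^2$, and the test rejects. ∎

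### S3 Proof of Theorem 2

Put $\tau=\ell^{-a}\tau_n$, where $a\ge1$ is chosen in Step 5. For each term of (3) we compare an alternative with a mixture of nulls. The risk is at least one minus their total variation distance, and that distance is at most $\sqrt{\chi^2}/2$.

**Step 1: one node.** Take $\boldsymbol\beta=0$. The out-degrees are then sufficient and conditionally independent, with laws $P_{\alpha_i}$, where

$$
P_\alpha=\mathrm{Poisson}(\lambda_\alpha),\qquad \lambda_\alpha=(n-1)\rho_ne^{\alpha/Z}.
$$

The mass function is entire in $\alpha$, say $P_\alpha(y)=\sum_{j\ge0}\alpha^jQ_j(y)$. For complex $|\alpha|\le\sigma$ and real $|\alpha'|\le\sigma$,

$$
\sum_y\frac{|P_\alpha(y)|^2}{P_{\alpha'}(y)}=\exp\big(|\lambda_\alpha-\lambda_{\alpha'}|^2/\lambda_{\alpha'}\big)\le C.
$$

Averaging over the circle $|\alpha|=\sigma$ gives

$$
\sum_yQ_j(y)^2/P_{\alpha'}(y)\le C\sigma^{-2j}\qquad\text{for all }j. \tag{11}
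$$

By convexity, (11) also holds with a mixture of such $P_{\alpha'}$ in the denominator.

**Step 2: building compositions.** If $\Psi$ has bounded derivatives up to order $\lceil\gamma\rceil$ and $h\le1$, then $h^\gamma\Psi(\cdot/h)$ has bounded $C^\gamma$ norm. All components below are sums of at most two functions of this form, so they are admissible for large $K$.

Fix a smooth compactly supported $\iota$ with $\iota(y)=y$ on $[-2,2]$. It carries an attribute unchanged through a layer. For $0<b\le1$, define the *amplifier* in layer $t$ as $b^{\gamma_t}\iota(y/b)$ if $\gamma_t<1$, and as $\iota(y)$ otherwise. It maps $b\xi$ to $b^{\gamma_t\wedge1}\xi$ whenever $|\xi|\le2$. Unused components are zero. No construction below needs more than $3\max_ts_t$ inputs to a layer.

**Step 3: the first two terms.** Let the alternative consist of independent symmetric effects $\pm\tau$.

If $\tau_n=\sigma n^{-1/4}$, take the null $f=0$. The odd powers cancel in $(P_\tau+P_{-\tau})/2$, so (11) bounds the divergence for one node by $C\tau^4/\sigma^4=o(1/n)$. The divergence for the network tends to zero on every design.

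If $\tau_n=n^{-1/d}$, choose $u$ with $d_u=d$. Place the first $s_u$ attributes of the nodes at distinct points of a grid with spacing at least $n^{-1/s_u}/2$. Put $h=\tau^{1/\tilde\gamma_u}\le n^{-1/s_u}$. Disjoint bumps of radius $h/4$ in layer $u$ can take any values $\pm h^{\gamma_u}$ at these points, and amplifiers turn them into $\pm\tau$. The alternative is thus itself a mixture of nulls, and the risk is one.

**Step 4: priors for the third term.** Now suppose that $\tau_n^{2+d_*}=\sigma^2/n$. The first two terms give

$$
\tau_n^2\ge\sigma^2n^{-1/2},\qquad \tau_n^{d/2}\ge n^{-1/2}.
$$

If $d_*=d/2$, both must be equalities and Step 3 applies. Otherwise, take the pair $u<v$ from Assumption 2. Since $\tau_n^{-d_*}\le\tau_n^{-d}\le n$, we have $\tau_n\le\sigma$.

Let the attributes be independent and uniform, and put $\varrho=2\tau$. The alternative is $\alpha_i=\varrho\cos(2\pi W_i)$ with independent uniform $W_i\in[0,1]$. It belongs to $H_1(\tau)$, because the law of $\cos(2\pi W_i)$ gives mass at most $1/2$ to every interval of length one.

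For $r\le s:=\max_ts_t$, fix a cutoff $\psi:\mathbb R^r\to[0,1]$ that equals one on $[0,1]^r$, is supported in $(-1,2)^r$, and satisfies $\|\partial^\nu\psi\|_\infty\le(C|\nu|^2)^{|\nu|}$. The usual construction from $e^{-1/x}$ has these properties. A *phase field* is

$$
\theta(y)=\sum_{k\in\mathbb Z^r}U_k\psi(y-k),
$$

where the $U_k$ are independent and each is a sum of $\ell$ independent uniform variables on $[0,1]$. Thus $0\le\theta\le b:=3^s\ell$. Write $\operatorname{ex}(x)=e^{2\pi\mathrm ix}$. For every $y$,

$$
\mathbb E[\theta(y)^m\operatorname{ex}(j\theta(y))]=0\qquad(j\in\mathbb Z\setminus\{0\},\ 0\le m<\ell). \tag{12}
$$

Indeed, some $U_k$ has coefficient one in $\theta(y)$, so the characteristic function of $\theta(y)$ has a zero of order at least $\ell$ at $2\pi j$.

Define $w,h,N,M$ by

$$
w^{\tilde\gamma_v}=\varrho,\qquad h^{\gamma_u\prod_{u<t<v}(\gamma_t\wedge1)}=bw,\qquad N=h^{-s_u},\qquad M=(\ell^7w)^{-s_v}.
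$$

Both $h$ and $\ell^7w$ tend to zero. Let $x^{(1)},x^{(2)}$ be disjoint blocks of $s_u$ attributes. Let $\theta_1,\theta_2$ be independent phase fields evaluated at $x^{(1)}/h$ and $x^{(2)}/h$. Layer $u$ can output $h^{\gamma_u}\theta_k/b$ for $k=1,2$, and amplifiers deliver $w\theta_k$ to layer $v$.

*Case (A).* In a layer $t\in(u,v]$ with $s_t\ge2$, apply the component to the sum of the two branches. Use $w^{\gamma_v}\cos(2\pi y/w)$ in layer $v$. Set

$$
\Phi=\theta_1+\theta_2,\qquad\Lambda=N.
$$

*Case (B).* Let $z_1,z_2$ be the first coordinates of $x^{(1)},x^{(2)}$, and let $z_3,\dots,z_{s_v}$ be further attributes. Carry them forward, and add $z_k$ to branch $k$ in layer $v-1$. This is allowed because $s_{v-1}\ge2$ and, when $v-1=u$, $z_k$ is already an input of that branch. Layer $v$ receives $y=z+w(\theta_1,\theta_2,0,\dots,0)$ and outputs $w^{\gamma_v}\cos(2\pi\Phi)$. Here

$$
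\Phi=\Theta\big(y/(\ell^7w)\big)+(y_1+y_2)/w,\qquad\Lambda=\sqrt{MN},
$$

and $\Theta$ is an independent phase field on $\mathbb R^{s_v}$.

In both cases, amplifiers in the remaining layers produce $f=\varrho\cos(2\pi\Phi)\in\mathcal F$. The identity $\gamma_u\prod_{u<t<v}(\gamma_t\wedge1)\,\tilde\gamma_v=\tilde\gamma_u(\gamma_v\vee1)$ shows that $N$ is $\varrho^{-d_{uv}}$ divided by a fixed power of $b$. Also $M=\ell^{-7s_v}\varrho^{-d_v}$. Therefore

$$
\ell^{-C}\varrho^{-d_*}\le\Lambda\le\varrho^{-d_*}\le n^2, \tag{13}
$$

with $C$ independent of $a$.

**Step 5: the second moment.** Put

$$
\bar P=\int_0^1P_{\varrho\cos2\pi x}\,dx,\qquad L(x)=P_{\varrho\cos2\pi x}/\bar P-1\in L_2(\bar P).
$$

Expand $L(x)=\sum_jL_j\operatorname{ex}(jx)$. Then $L_0=0$. Since $\cos^m(2\pi x)$ has no frequency above $m$, (11) and $\varrho/\sigma\to0$ give

$$
\|L_j\|_{L_2(\bar P)}\le C(\varrho/\sigma)^{|j|}.
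$$

Let $\Phi'$ be an independent copy of $\Phi$. The divergence of the null mixture from the alternative, jointly for attributes and degrees, satisfies $1+\chi^2=\mathbb E(1+R)^n\le\mathbb Ee^{nR}$, where $R\ge-1$ and

$$
R=\sum_{j,j'\ne0}\langle L_j,L_{j'}\rangle\,R_{jj'},\qquad R_{jj'}=\int_{[0,1]^p}\operatorname{ex}(j\Phi-j'\Phi')\,d\boldsymbol x .
$$

Terms with $|j|\vee|j'|>\ell$ contribute $o(1/n)$. Hence

$$
nR\le o(1)+C\frac{n\varrho^2}{\sigma^2}\sum_{0<|j|,|j'|\le\ell}2^{-|j|-|j'|}|R_{jj'}|.
$$

Steps 6 and 7 prove that

$$
\mathbb E\exp(c\Lambda|R_{jj'}|)\le C\qquad(0<|j|,|j'|\le\ell). \tag{14}
$$

By (13), $\eta:=n\varrho^2/(\sigma^2\Lambda)\le\ell^C(\varrho/\tau_n)^{2+d_*}$, which tends to zero for a sufficiently large fixed $a$. Apply Jensen's inequality to the weighted sum, and then to a power $C\eta\le1$. This gives $1+\chi^2\le\exp\{C\eta+o(1)\}\to1$.

The attributes have the same law under both hypotheses. The joint total variation distance is therefore the expectation of the conditional distance given $\boldsymbol X$. Together with Step 3, this proves (a) and (b), subject to (14).

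**Step 6: proof of (14) in case (A).** We use the following form of the bounded differences inequality. Let $F$ be a centered complex function of independent variables. Suppose that changing variable $k$ changes $F$ by at most $c_k$, with $\sum_kc_k^2\le D$. Then

$$
\mathbb Ee^{x|F|}\le4e^{Cx^2D}\quad(x\ge0),\qquad\mathbb Ee^{c|F|^2/D}\le2. \tag{15}
$$

In case (A), $R_{jj'}=\phi_1\phi_2$ with $\phi_k=\int\operatorname{ex}(j\theta_k-j'\theta_k')\,dx^{(k)}$. Each $\phi_k$ is centered by (12). It depends on at most $CN$ coefficients, each of which changes it by at most $C/N$. Thus $\mathbb Ee^{cN|\phi_k|^2}\le2$, and (14) follows from $2|\phi_1\phi_2|\le|\phi_1|^2+|\phi_2|^2$.

**Step 7: proof of (14) in case (B).** We first separate the three fields. Let $H_j=\operatorname{ex}(j\Theta)$. For $|j|,|\nu|\le\ell$, Faà di Bruno's formula gives

$$
\|\partial^\nu H_j\|_\infty\le(C\ell^5)^{|\nu|}.
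$$

Indeed, there are at most $\ell^{|\nu|}$ set partitions, and a block of size $m$ contributes at most $2\pi\ell b(C\ell^2)^m\le(C\ell^4)^m$. Hence $(b/\ell^7)^{|\nu|}\|\partial^\nu H_j\|_\infty\le1$ for large $n$.

Expand

$$
H_j\Big(\frac z{\ell^7w}+\frac{(\theta_1,\theta_2,0,\dots,0)}{\ell^7}\Big)
$$

around $z/(\ell^7w)$, keeping the multi-indices $\nu\in\mathbb N_0^2$ with $|\nu|<\ell$. The remainder is at most $2^\ell/\ell!\le n^{-3}$. Doing the same for the primed copy gives

$$
R_{jj'}=O(n^{-3})+\sum_{|\nu|,|\nu'|<\ell}\frac{F_{\nu\nu'}}{\nu!\,\nu'!},\qquad F_{\nu\nu'}=\int_{[0,1]^{s_v}}\Xi(z)\phi_1(z_1)\phi_2(z_2)\,dz. \tag{16}
$$

Here, suppressing the dependence on $\nu,\nu'$,

$$
\begin{aligned}
\Xi(z)&=(b/\ell^7)^{|\nu|+|\nu'|}\,\big(\partial^\nu H_j\,\overline{\partial^{\nu'}H'_{j'}}\big)\big(z/(\ell^7w)\big)\,\operatorname{ex}\big((j-j')(z_1+z_2)/w\big),\\
\phi_k(z_k)&=\int(\theta_k/b)^{\nu_k}(\theta_k'/b)^{\nu_k'}\operatorname{ex}(j\theta_k-j'\theta_k').
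\end{aligned}
$$

The last integral is over the $s_u-1$ coordinates of $x^{(k)}$ other than $z_k$. The fields $\Xi,\phi_1,\phi_2$ are independent and bounded by one. They are pointwise centered by (12), where for $\Xi$ we differentiate the identity $\mathbb EH_j\equiv0$.

The weights in (16) sum to at most $e^4$, and $\Lambda\le n^2$. By convexity it suffices to prove (14) with $F=F_{\nu\nu'}$ in place of $R_{jj'}$.

Put $S_k=\int_0^1|\phi_k|^2\le1$ and condition on $\phi_1,\phi_2$. A coefficient of $\Theta$ or $\Theta'$ affects $\Xi$ only on a cube of volume $C/M$. By Cauchy–Schwarz, its squared effect on $F$ is at most $C/M$ times the integral of $|\phi_1\phi_2|^2$ over that cube. The cubes have bounded overlap, so (15) applies with $D=CS_1S_2/M$. Therefore

$$
\mathbb E\exp(c\sqrt{MN}\,|F|)\le4\,\mathbb E\exp(Cc^2NS_1S_2)\le4\max_k\mathbb E\exp(Cc^2NS_k^2). \tag{17}
$$

For fixed $z_k$, the value $\phi_k(z_k)$ depends on at most $CNh$ coefficients, each with effect at most $C/(Nh)$. Thus $\mathbb E\exp(cNh|\phi_k(z_k)|^2)\le2$. Values at points spaced $3h$ apart depend on disjoint sets of coefficients and are independent. Write

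$$
NS_k=\frac1{3h}\int_0^{3h}\ \sum_{m\ge0:\,x+3hm\le1}3Nh\,|\phi_k(x+3hm)|^2\,dx .
$$

Jensen's inequality and independence give $\mathbb Ee^{cNS_k}\le e^{C/h}$. For a suitable $C'$, the excess $\Gamma=(NS_k-C'/h)_+$ therefore satisfies $\mathbb Ee^{c\Gamma}\le2$.

Finally, $\Gamma\le N$, and $Nh^2\ge1$ because $s_u\ge2$. Hence

$$
NS_k^2\le\frac{2C'^2}{Nh^2}+\frac{2\Gamma^2}N\le C+2\Gamma .
$$

The right side of (17) is thus bounded when $c$ is small enough. This proves (14) and the theorem. ∎

### S4 Proof of Theorem 3

For the upper bound, set $\mu_i=f(\boldsymbol x_i)$ and redefine

$$
S(\Pi)=\boldsymbol\varepsilon^\top\Pi\boldsymbol\varepsilon-\varsigma^2\operatorname{tr}\Pi,\qquad nT(V)=\|\Pi_V^\perp\boldsymbol Y\|^2-\varsigma^2\operatorname{tr}\Pi_V^\perp .
$$

Then (8) and (9) hold with $\sigma=1$ and without truncation, so (10) holds. On that event $T(V)\ge-C\ell^4r_n$ for all $V$, and $T(V)\le C\ell^{4+4/d}r_n$ for some $V$. The claim follows from

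$$
\hat\varsigma^2-\varsigma^2=\min_V\frac{nT(V)}{\operatorname{tr}\Pi_V^\perp},\qquad \frac n2\le\operatorname{tr}\Pi_V^\perp\le n.
$$

For the lower bound, repeat Section S3 with $P_\alpha=N(\alpha,1)$ and $\sigma=1$. That section uses the one-node laws only through (11), which remains valid because $\int|P_\alpha|^2/P_{\alpha'}=\exp(|\alpha-\alpha'|^2)$.

Each null is now a regression with $f\in\mathcal F$ and error variance one. Each alternative is a regression with $f=0$ and independent, identically distributed, centered sub-Gaussian errors of variance at least $1+\tau^2$, where $\tau^2=\ell^{-2a}r_n$. The null mixture and the alternative have total variation distance $o(1)$. Any estimator therefore errs by at least $\tau^2/2$ with probability at least $1/2-o(1)$ under one of them. ∎
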